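# Beating the Factor 2 for Minimum Weighted Degree Spanning Trees with Splittable Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the weight of each edge of a spanning tree may be divided freely between its two ends, and call the total received by a vertex its weighted degree. We study the problem of choosing a tree and a division that minimize the maximum weighted degree. Rooting a minimum spanning tree gives a 2-approximation, and the linear programming relaxation of Fukunaga and Nagamochi cannot certify a smaller ratio. We give a deterministic polynomial-time $(2-\eta)$-approximation, where $\eta>0$ is an extremely small absolute constant. If edges also have costs and all vertices have the same degree bound, the algorithm violates the bound by a factor of at most $2-\eta$ without exceeding the optimal cost. A ratio below $4/3$ is NP-hard.

The algorithm rests on a rounding theorem for matroids. If a fractional base is a fractional matching of a graph, it can be rounded, at no extra cost, to a base whose connected components in that graph have size bounded by an absolute constant. The theorem fails if fractional degrees $1+\varepsilon$ are allowed, for every $\varepsilon>0$.

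## 1 Introduction

Let $G=(V,E)$ be a loopless undirected graph, and let $\delta(v;F)$ be the set of edges of $F\subseteq E$ incident with $v$. If each edge $e\in F$ puts a load $w(e,v)\ge 0$ on each of its ends $v$, the *weighted degree* of $v$ is $d_w(v;F)=\sum_{e\in\delta(v;F)}w(e,v)$. For a vector $x$ and a set $A$, we write $x(A)=\sum_{a\in A}x(a)$.

Fukunaga and Nagamochi [4] studied network design under bounds on weighted degrees. Besides edges with prescribed loads, which form a set $E_1$, they introduced two kinds of edges whose loads are chosen by the designer. A *splittable* edge $e=uv\in E_2$ has a weight $\mu(e)\geq 0$ and requires $w(e,u)+w(e,v)=\mu(e)$. An *orientable* edge $e=uv\in E_3$ has a weight $\nu(e)\geq 0$ and requires $\{w(e,u),w(e,v)\}=\{0,\nu(e)\}$. Such a choice of $w$ is called an *allocation*. It models links whose upkeep can be carried by either terminal. Throughout this paper $E_1=\emptyset$, so that $E=E_2\,\dot\cup\,E_3$, and all input numbers are rational.

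**Weighted degree bounded spanning tree problem** (WDBoundedTree): Given $G,\mu,\nu$, a cost $c:E\to\mathbb Q$ and positive bounds $b(v)$, find a cheapest spanning tree $T$ with an allocation satisfying $d_w(v;T)\le b(v)$ for all $v\in V$.

**Minimum weighted degree spanning tree problem** (MinimumWDTree): Given $G,\mu,\nu$, find a spanning tree $T$ and an allocation minimizing $\max_v d_w(v;T)$.

A $(1,\beta)$-approximation algorithm for the first problem returns, on every feasible instance, a tree of at most the optimal cost with $d_w(v;T)\le\beta b(v)$ for all $v$. Let $\theta\ge1$ be the largest ratio $b(u)/b(v)$ between adjacent vertices. When $E=E_2$, this is the parameter $\theta$ of [4].

Both problems have a simple algorithm. Delete the edges that cannot fit within the bounds of their ends, take a cheapest spanning tree, root it, and let every vertex carry the edge to its parent. This gives the ratios $(1,1+\theta)$ and $2$. The algorithm never splits an edge, so we ask whether splitting can be exploited to get below 2.

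We show that it can. There is an absolute constant $k$ such that, for $E_1=\emptyset$, the two problems are approximable in polynomial time with the respective ratios
$$\Bigl(1,\ 1+\theta-\frac1{2+2k\theta^k}\Bigr)\qquad\text{and}\qquad 2-\frac1{2k+2}.$$
Our $k$ is enormous, so the improvement is qualitative.

The obstacle is already visible when $E=E_2$, $b\equiv1$ and $\mu(e)\in\{0,2\}$. A tree is then feasible exactly when its edges of weight 2 form a matching. A connected set of $j$ such edges forces weighted degree at least $2j/(j+1)$. To beat 2, we must therefore find a tree in which these edges form components of *bounded size*. Bounded degree does not suffice.

Our main result, Theorem 5, finds such a base in any matroid, provided that some fractional base is a fractional matching. It also has a purely combinatorial consequence. In an edge-colored graph of maximum degree $\Delta$ with at least $\Delta$ edges of each color, one can choose an edge of each color so that every component of the chosen edges has at most $k$ edges. With $\Delta-1$ edges of each color, no bound is possible.

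### Previous Works

For WDBoundedTree with $E=E_2$, the ratio proved in [4] is $(1,4+3\theta)$, and for MinimumWDTree it is $7+\varepsilon$. The iterative refinement method of Linhares, Olver, Swamy and Zenklusen [9] rounds a matroid base under knapsack constraints. It yields a $(1,3)$-approximation once each edge is replaced by parallel edges carrying its extreme feasible allocations. We know of no published ratio better than these and the simple algorithm above. Our ratio improves on all of them for MinimumWDTree, and for WDBoundedTree when $\theta\le2$. For prescribed loads, in contrast, Ghodsi et al. [5] showed that a ratio below 2 is NP-hard.

Singh and Lau [11] rounded fractional spanning trees with additive degree violation one and no loss in cost. Király, Lau and Singh [8] extended this to matroids. Applied to a fractional matching, these results give maximum degree two, but they do not bound the lengths of the resulting paths. The last step of our rounding, an orientation followed by matroid intersection, is taken from Goemans [6].

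Haxell, Szabó and Tardos [7] proved that a graph of maximum degree $d$, partitioned into classes of size at least $d+\lfloor d/r\rfloor$, has a transversal whose components have at most $r$ vertices; see also [12]. Applied to line graphs, where $d$ can be $2\Delta-2$, this needs color classes about twice as large as ours.

We use the discrepancy method of Beck and Fiala [2]. Giving up some constraints in order to break long alternating structures is an idea used by Chekuri, Vondrák and Zenklusen [3]. Balasubramanian, Kalyanasundaram and Velauthapillai [1] recently used it to round in two matroids with logarithmic additive loss in each color class. Our application needs losses that do not grow with the instance.

### Organization

Section 2 derives the approximation algorithms from the rounding theorem and gives lower bounds. Section 3 proves the rounding theorem. Section 4 contains remarks.

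## 2 Spanning Trees with Splittable Weights

Let $M$ be a matroid on $E$ with base polytope $\mathrm P(M)$, and let $H\subseteq E$ be the edge set of a loopless multigraph on $V$. Define
$$\mathrm P(M,H)=\{x\in \mathrm P(M)\mid x(\delta(v;H))\le1\text{ for all }v\in V\}.$$
Given a cost $c$, a *$k$-rounding* of $x\in \mathrm P(M,H)$ is a base $T$ such that

- $c(T)\le c^{\mathsf T}x$, and
- every component of $(V,T\cap H)$ has at most $k$ edges.

Theorem 5 will show that, for an absolute constant $k$, a $k$-rounding can always be computed in polynomial time. We first describe how to use it. In this section $M$ is the graphic matroid of $G$, and $\eta=1/(2+2k\theta^k)$.

**Algorithm for WDBoundedTree**

**Input:** $G,\mu,\nu,c,b$ with $E_1=\emptyset$.

**Output:** A spanning tree with an allocation, or "INFEASIBLE".

**Step 1:** Delete each $e=uv\in E_2$ with $\mu(e)>b(u)+b(v)$ and each $e=uv\in E_3$ with $\nu(e)>\max\{b(u),b(v)\}$. Let $H$ consist of the remaining edges $e=uv\in E_2$ with $\mu(e)>(\theta+\frac12)\min\{b(u),b(v)\}$.

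**Step 2:** If $G$ is disconnected or $\mathrm P(M,H)=\emptyset$, output "INFEASIBLE" and stop. Otherwise compute a cheapest $x\in\mathrm P(M,H)$ and a $k$-rounding $T$ of $x$.

**Step 3:** Root $T$ arbitrarily. For each vertex $u$, let $W_u$ consist of $u$ and those of its descendants that lie in the same component of $(V,T\cap H)$.

**Step 4:** For each edge $e=up\in T$, where $p$ is the parent of $u$, proceed as follows. If $e\notin H$, allocate its whole weight to $u$. If $e\in H$, set $w(e,p)=\eta\, b(W_u)$ and $w(e,u)=\mu(e)-\eta\, b(W_u)$. Output $(T,w)$.

**Theorem 1.** *If $k$-roundings can be computed in polynomial time for a constant $k$, then* WDBoundedTree *with $E_1=\emptyset$ is $(1,1+\theta-\eta)$-approximable in polynomial time. The degree guarantee holds whenever the algorithm outputs a tree.*

*Proof.* (i) We first bound the cost. A feasible solution uses no deleted edge. Suppose that it uses $e=uv\in H$, where $b(u)\le b(v)\le\theta b(u)$. Then
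$$w(e,u)\ge\mu(e)-b(v)>\tfrac12b(u),\qquad w(e,v)\ge\mu(e)-b(u)>(\theta-\tfrac12)b(u)\ge\tfrac12b(v).$$
Hence its edges in $H$ form a matching, and its incidence vector lies in $\mathrm P(M,H)$. On a feasible instance the algorithm therefore outputs a tree, and $c(T)\le c^{\mathsf T}x$ is at most the optimum.

(ii) Next we check that $w\ge0$. Let $e=up\in T\cap H$ be as in Step 4. The set $W_u$ has at most $k$ vertices, all within distance $k$ of both $u$ and $p$. Thus
$$\eta\, b(W_u)\le\eta k\theta^k\min\{b(u),b(p)\}\le\mu(e).$$

(iii) Finally, fix a vertex $u$. The edges to its children put a total load of $\eta(b(W_u)-b(u))$ on it. If its parent edge $e$ is in $H$, then
$$d_w(u;T)=\mu(e)-\eta b(u)\le(1+\theta-\eta)b(u).$$
Otherwise its parent edge, if there is one, has weight at most $(\theta+\frac12)b(u)$. The set $W_u-u$ has at most $k$ vertices, all within distance $k$ of $u$. Therefore
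$$d_w(u;T)\le(\theta+\tfrac12+\eta k\theta^k)b(u)=(1+\theta-\eta)b(u).\qquad\square$$

**Theorem 2.** *Under the same assumption,* MinimumWDTree *with $E_1=\emptyset$ is $(2-\frac1{2k+2})$-approximable in polynomial time.*

*Proof.* The case $\mathrm{OPT}=0$ is solved by testing whether the edges of weight zero contain a spanning tree. Suppose that $\mathrm{OPT}>0$. Call the positive numbers among $\mu(e)/2$, $2\mu(e)/3$ and $\nu(e)$ *candidates*. For $b\equiv\rho>0$ we have $\theta=1$, and the result of Step 1 depends only on which candidates are at most $\rho$.

An optimal tree has an edge of positive weight, so some candidate is at most OPT. The algorithm outputs a tree for $\rho=\mathrm{OPT}$, and hence also for the largest such candidate. We run it with the smallest candidate for which it outputs a tree, and apply Theorem 1. $\square$

**Corollary 1.** *There is an absolute constant $k$ such that, for $E_1=\emptyset$,* WDBoundedTree *is $(1,1+\theta-\frac1{2+2k\theta^k})$-approximable and* MinimumWDTree *is $(2-\frac1{2k+2})$-approximable in deterministic polynomial time.*

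*Proof.* Combine Theorems 1, 2 and 5. $\square$

The ratio cannot be brought close to 1.

**Theorem 3.** *It is NP-hard to approximate* MinimumWDTree *within a ratio below $4/3$, even if $E=E_2$ and $\mu(e)\in\{0,2\}$ for all $e$.*

*Proof.* Given a graph $G_0$, replace each vertex $v$ by two vertices $v',v''$ joined by an edge of weight 0. Replace each edge $uv$ by the four edges between $\{u',u''\}$ and $\{v',v''\}$, each of weight 2.

A Hamiltonian path $v_1\dots v_n$ of $G_0$ gives the spanning path $v_1'v_1''\dots v_n'v_n''$, which has an allocation of weighted degree at most 1. Conversely, a tree of weighted degree below $4/3$ has no two adjacent edges of weight 2. These edges then project to a connected spanning subgraph of $G_0$ of maximum degree at most two, which contains a Hamiltonian path. $\square$

We close the section with an example showing that the constant 1 in the definition of $\mathrm P(M,H)$ cannot be increased. Let $H$ be the complete $d$-ary tree of depth $h$, with weight 2 on each edge. Form $G$ by joining the children of each internal vertex by a path of edges of weight 0. All edges are splittable.

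Put $x(e)=1/d$ on $H$ and $x(e)=1$ elsewhere. This vector is the average of $d$ spanning trees, and $x(\delta(v;H))\le1+1/d$ for all $v$. However, the $d$ edges from an internal vertex to its children form a cut. Every spanning tree therefore contains a path of $h$ edges of $H$, and $h$ is arbitrary.

The example also limits the relaxation of [4], which divides $x(e)$ between the ends of $e$ and bounds the resulting fractional loads. Dividing evenly gives fractional loads of at most $1+1/d$. Every tree has weighted degree at least $2h/(h+1)$. So that relaxation cannot certify a ratio below 2.

## 3 Matroid Bases with Bounded Components

A $k$-rounding is easy to find when $H$ has bounded degree. Color its vertices properly, orient each edge toward the larger color, and use matroid intersection to select at most one edge leaving each vertex.

For general $H$, it is natural to reduce the degree first by rounding $x$ to multiples of a small constant. This creates fractional degrees slightly above 1, which the example above shows to be fatal. We will therefore round in such a way that sufficiently many well-placed vertices keep their degrees *exactly*.

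Matroids are given by independence oracles. We use the following known facts; see [10] for (F1) and (F2), and [2] for (F3).

**(F1)** Let $x\in\mathrm P(N)$ for a matroid $N$, and let $F=\{e\mid0<x(e)<1\}$. The differences of a maximal chain of tight sets partition $F$ into *blocks*, computable in polynomial time. For each block $R$, the value $x(R)$ is an integer, and hence $|R|\ge2$. The directions of the minimal face containing $x$ are the vectors $d$ supported on $F$ with $d(R)=0$ for every block $R$. If $x'$ lies in this face, each block of $x'$ is contained in a block of $x$.

**(F2)** The intersection of a matroid base polytope with the independent set polytope of another matroid is integral. A cheapest integral point can be found in polynomial time.

**(F3)** Given rational vectors of $\ell_1$-norm at most $a$, one can find in polynomial time a signed sum of all of them with $\ell_\infty$-norm at most $2a$.

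Fix the constants
$$t=200,\qquad s=7t,\qquad\lambda=72s,\qquad n_0=64s\lambda^2,\qquad C=2^{3t+1}(n_0+t+1).$$

Let $I$ consist of a matroid $N$ on a set $S$, a point $\xi\in\mathrm P(N)$, a cost $c$, sets $Q_v\subseteq S_v\subseteq S$ for $v\in V$, and a list $\mathcal Y$ of subsets of $S$ that includes all $S_v$ and $Q_v$. A pair $(e,v)$ with $e\in Q_v$ is a *claim*. Informally, it asks that $e$ be selected and that the value of $S_v$ be preserved exactly. The instance $I$ also includes a partition of the claims into *bundles*. We call $I$ *admissible* if

- each element lies in at most two of the sets $S_v$ and in at most seven members of $\mathcal Y$;
- $\xi(S_v)$ is an integer and $\xi(Q_v)\le5t$ for every $v$;
- $\sum_{(e,v)\in K}\xi(e)\ge C$ for every bundle $K$.

The next algorithm maintains a point $x\in\mathrm P(N)$, its set $F$ of fractional coordinates, and multipliers $\omega(v)\ge0$. We use the following terms.

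- A vertex $v$ is *live* if $\omega(v)>0$ and $S_v\cap F\ne\emptyset$. A live vertex is *small* if $|S_v\cap F|\le t$.
- Distinct small vertices $u,v$ are *linked* if $S_u\cap S_v\cap F\neq\emptyset$, or if there is a two-element block $\{f,f'\}$ with $f\in S_u$ and $f'\in S_v$.
- A claim $(e,v)$ is *pending* if $v$ is live and $x(e)>0$.
- For a bundle $K$, let $n_K$ be the number of its pending claims, and let $\Psi_K=\sum_{(e,v)\in K}\omega(v)x(e)$. The bundle is *active* if $n_K>n_0$.

**Algorithm for selective rounding**

**Input:** An admissible instance $I$.

**Output:** A base $Z$ of $N$.

**Step 1:** Set $x:=\xi$ and $\omega(v):=1$ for all $v$.

**Step 2:** If $F=\emptyset$, output $Z=\{e\mid x(e)=1\}$ and stop.

**Step 3:** Consider the following system for a vector $d$ supported on $F$:
$$\begin{aligned}
d(R)&=0&&\text{for each block }R,&&(1)\\
d(S_v)&=0&&\text{for each small vertex }v,&&(2)\\
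d(Y)&=0&&\text{for each }Y\in\mathcal Y\text{ with }|Y\cap F|>t,&&(3)\\
\textstyle\sum_{(e,v)\in K}\omega(v)d(e)&=0&&\text{for each active bundle }K.&&(4)
\end{aligned}$$
If it has a nonzero solution, choose one with $c^{\mathsf T}d\le0$, move $x$ along $d$ as far as $\mathrm P(N)$ allows, and return to Step 2.

**Step 4:** Let $\mathcal P$ be a maximal collection of disjoint linked pairs. Prune it in two stages.

- (a) For each pending claim $(e,v)$ of an active bundle $K$ with $\omega(v)x(e)>\lambda\Psi_K/n_K$, delete the pair containing $v$, if any.
- (b) While some active bundle $K$ has at least one but fewer than $n_K/\lambda$ pending claims at vertices covered by $\mathcal P$, delete the pairs containing the vertices of these claims.

**Step 5:** In each remaining pair, choose a winner and a loser as in Lemma 2. Double the multiplier of each winner, and set that of each loser to zero. Return to Step 2.

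Integral coordinates never change, and a zero multiplier stays zero. Hence $n_K$ never increases. Equations (2) and (3) together cover all live vertices, so at all times
$$x(S_v)=\xi(S_v)\quad\text{whenever }\omega(v)>0.\tag{5}$$
Once a set $Y$ leaves (3), at most $t$ of its coordinates can still change. Thus at all times
$$|x(Y)-\xi(Y)|\le t\quad\text{for all }Y\in\mathcal Y.\tag{6}$$

In particular $x(Q_v)\le6t$, so at most $6t$ claims $(e,v)$ at a vertex $v$ have $x(e)=1$. A small vertex therefore has at most $s$ pending claims. By (5), every live vertex has $|S_v\cap F|\ge2$, so there are at most $|F|$ live vertices. At most $2|F|$ claims have a fractional element, and consequently
$$\sum_Kn_K\le2|F|+6t|F|\le s|F|.\tag{7}$$

**Lemma 1.** *The collection $\mathcal P$ is nonempty at the end of Step 4.*

*Proof.* Put $m=|F|>0$. Since Step 4 is reached, the system (1)–(4) has rank $m$. There are at most $7m/(t+1)\le m/24$ equations in (3). By (7), there are at most $sm/n_0\le m/24$ equations in (4).

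Consider $\mathcal P$ before pruning, and let $U$ be the set of small vertices that it does not cover. No two vertices of $U$ are linked. We show that (1), together with (2) for $v\in U$, has rank at most $5m/6$.

For $v\in U$, obtain $S_v'$ from $S_v\cap F$ by removing all two-element blocks contained in $S_v$. Given (1), the equation for $v$ is equivalent to $d(S'_v)=0$. The sets $S'_v$ are disjoint. Each $x(S'_v)$ is an integer, so each nonempty $S'_v$ has at least two elements. If $j(R)$ denotes the number of elements of a block $R$ in $\bigcup_{v\in U}S'_v$, the rank in question is therefore at most
$$\sum_R\bigl(1+j(R)/2\bigr).$$
For $|R|\ge3$, the summand is at most $1+|R|/2\le5|R|/6$. For $|R|=2$ we have $j(R)\le1$: the two elements cannot lie in the same $S'_v$ by construction, and if they lay in different ones, two vertices of $U$ would be linked. The summand is then at most $3/2\le5|R|/6$. This proves the rank bound.

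It follows that $m\le5m/6+2|\mathcal P|+m/12$, so $|\mathcal P|\ge m/24$ before pruning. In stage (a), an active bundle $K$ causes at most $n_K/\lambda$ deletions, since the nonnegative terms $\omega(v)x(e)$ of its claims sum to $\Psi_K>0$. In stage (b), it is treated at most once and again causes at most $n_K/\lambda$ deletions. By (7), at most $2sm/\lambda=m/36<m/24$ pairs are deleted in total. $\square$

After Step 4, call an active bundle *involved* if it has a pending claim at a vertex covered by $\mathcal P$. Step 5 does not change $n_K$ or $\Psi_K$ for the other active bundles.

**Lemma 2.** *Winners and losers can be chosen in polynomial time so that, for each involved bundle $K$, the new values $n'_K$ and $\Psi'_K$ satisfy*
$$n'_K\le\Bigl(1-\frac1{4\lambda}\Bigr)n_K,\qquad\Psi'_K\ge\Bigl(1-\frac{8s\lambda}{n_K}\Bigr)\Psi_K.$$

*Proof.* For an involved bundle $K$ and a covered vertex $v$, let $p_K(v)$ be the number of pending claims of $K$ at $v$, and put
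$$q_K(v)=\frac{n_K}{\lambda\Psi_K}\sum_{e:(e,v)\in K}\omega(v)x(e).$$
Stage (a) ensures that $0\le q_K(v)\le p_K(v)$. Since $v$ is small, $\sum_Kp_K(v)\le s$.

Associate with each pair $\{u,v\}\in\mathcal P$ the vector that has the two coordinates $p_K(u)-p_K(v)$ and $q_K(u)-q_K(v)$ for each involved $K$. Its $\ell_1$-norm is at most $4s$. Choose signs by (F3), and let $u$ win if the sign is positive and $v$ otherwise. For every involved $K$, the sums of $p_K$ over the winners and over the losers then differ by at most $8s$. The same holds for $q_K$.

By stage (b), the sum of $p_K$ over all covered vertices is at least $n_K/\lambda$. Since $n_K>n_0\ge16s\lambda$, the losers account for at least $(n_K/\lambda-8s)/2\ge n_K/(4\lambda)$ pending claims. These claims cease to be pending, which gives the first inequality.

The change in $\Psi_K$ is $\lambda\Psi_K/n_K$ times the sum of $q_K$ over the winners minus its sum over the losers. This gives the second inequality. $\square$

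**Theorem 4.** *For an admissible instance, the algorithm computes in polynomial time a base $Z$ with $c(Z)\le c^{\mathsf T}\xi$ such that*

- $\bigl||Z\cap Y|-\xi(Y)\bigr|\le t$ *for all $Y\in\mathcal Y$, and*
- *every bundle contains at least $t+1$ claims $(e,v)$ with $e\in Z$ and $|Z\cap S_v|=\xi(S_v)$.*

*Proof.* (i) We first consider termination. By (F1), each move in Step 3 lowers the dimension of the minimal face containing $x$. By Lemma 1, each execution of Step 5 sets a positive multiplier to zero. Hence there are at most $|S|+|V|$ iterations. The cost never increases, and (6) gives the first property.

(ii) Next we show that $\omega(v)\le2^{3t}$ throughout. A multiplier is doubled only while its vertex is small. Consider the at most $t$ elements $f\in S_v\cap F$ at the first moment when $v$ is small. Each lies in at most one other set $S_u$. Since blocks only refine, during the whole run $f$ forms a two-element block with at most one element $f'$, and $f'$ lies in at most two sets $S_u$. So at most $3t$ vertices are ever linked to $v$. Each doubling of $\omega(v)$ permanently sets the multiplier of a different one of them to zero.

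(iii) Now fix a bundle $K$. While it is active, Step 3 preserves $\Psi_K$ by (4). Let $n^{(1)},\dots,n^{(l)}$ be the values of $n_K$ just before the executions of Step 5 in which $K$ is involved. They all exceed $n_0$, and by Lemma 2 each is at most $1-1/(4\lambda)$ times its predecessor. Hence $\sum_i1/n^{(i)}\le4\lambda/n_0$.

Initially $\Psi_K\ge C$. At the first moment when $K$ is inactive, Lemma 2 therefore gives
$$\Psi_K\ge C\prod_{i=1}^l\Bigl(1-\frac{8s\lambda}{n^{(i)}}\Bigr)\ge C\Bigl(1-\frac{32s\lambda^2}{n_0}\Bigr)=\frac C2.$$
Such a moment exists because no claim is pending at the end. By (ii), at least $C/2^{3t+1}=n_0+t+1$ claims of $K$ then satisfy $\omega(v)x(e)>0$. At most $n_0$ of them are pending. For each of the others, $S_v\cap F=\emptyset$, so $x(e)=1$, and $x(S_v)=\xi(S_v)$ by (5). The coordinates in $S_v$ never change again. This proves the second property.

(iv) It remains to bound the time per iteration. By (ii), the system (1)–(4) has bounded integer coefficients, so $d$ can be taken integral and of polynomial size. The longest feasible step can be computed in polynomial time, since $\mathrm P(N)$ has a polynomial-time separation oracle. Its length is $(r_N(A)-x(A))/d(A)$ for some $A\subseteq S$, where $r_N$ is the rank function. Each move thus multiplies a common denominator of $x$ by an integer of polynomial size, and all numbers remain of polynomial size. $\square$

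We can now prove the rounding theorem.

**Theorem 5.** *There is an absolute constant $k$ with the following property. Let $M$ be a matroid on $E$, let $H\subseteq E$ be the edge set of a loopless multigraph on $V$, and let $c\in\mathbb Q^E$. For every rational $x\in\mathrm P(M,H)$, a $k$-rounding of $x$ can be computed in deterministic polynomial time.*

*Proof.* Put $D=2C^2$ and write $\delta(v)=\delta(v;H)$. The *mass* of a set $A\subseteq E$ is $Dx(A)$. We use Theorem 4 to round $Dx$ to an integer vector $z$, and then round $z/D$ by matroid intersection.

(i) *The matroid.* Make $D$ copies of each $e\in E$, each with cost $c(e)$ and $\xi$-value $x(e)$. Declare a set of copies independent if its multiplicity vector $z$ satisfies $z(A)\le Dr_M(A)$ for all $A\subseteq E$. This is the standard matroid expansion of the integer polymatroid $Dr_M$, and independence can be tested by submodular function minimization. Its bases are the sets with $z/D\in\mathrm P(M)$. Taking all copies of a base of $M$ gives a base, so $\xi$ lies in its base polytope.

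For each $v\in V$, add two direct summands of cost zero. One is a coloop $a_v$, with $\xi(a_v)=1$. The other is a rank-one uniform matroid on $\{g_v,g'_v\}$, with
$$\xi(g_v)=\lceil Dx(\delta(v))\rceil-Dx(\delta(v)),\qquad\xi(g'_v)=1-\xi(g_v).$$
Call the resulting matroid $N$. Let $S_v$ consist of $a_v$, $g_v$ and all copies of edges in $\delta(v)$. Then $\xi(S_v)$ is an integer and is at most $D+1$.

(ii) *The bundles.* Let $H_{uv}$ be the set of edges of $H$ between $u$ and $v$. Call the pair $uv$ *strong* if $H_{uv}$ has mass at least $2t+1$. Otherwise call the edges of $H_{uv}$ *weak*. A *cluster* is a component of the graph of strong pairs on $V$. A vertex is *spread* if its weak edges have total mass at least $C+2t+1$.

For every vertex $v$, maintain a set $J_v\subseteq\delta(v)$, initially empty. Call $v$ *full* once $J_v$ has mass at least $2t+1$. Scan the spread vertices $u$ in any order, and let $A_u$ be the set of weak edges from $u$ to vertices that are not yet full.

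- If $A_u$ has mass at least $C$, call $u$ an *owner*. Add each $e=uv\in A_u$ to $J_v$. Form one bundle from all pairs $(\hat e,v)$, where $\hat e$ is a copy of an edge $e=uv\in A_u$. Put $Y_u=\emptyset$.
- Otherwise, let $Y_u$ be the set of weak edges from $u$ to full vertices. Its mass is at least $2t+1$.

For a vertex $u$ that is not spread, let $Y_u$ be the set of all its weak edges.

Next, greedily choose a maximal family of disjoint *groups*, where a group is a set of exactly $C$ vertices that is connected by strong pairs. For each group $\Gamma$, form the bundle $\{(a_v,v)\mid v\in\Gamma\}$.

Let $Q_v$ consist of the copies of the edges in $J_v$, together with $a_v$ if $v$ is in a group. An owner adds mass less than $2t+1$ to $J_v$, and does so only while $v$ is not full. Hence $\xi(Q_v)\le4t+3\le5t$. Let $\mathcal Y$ consist of the sets $S_v$, the sets $Q_v$, and the sets of copies of each $Y_v$ and each $H_{uv}$. An element lies in at most $2+2+2+1=7$ of them. The instance is therefore admissible.

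Let $Z$ be given by Theorem 4, and let $z(e)$ be the number of copies of $e$ in $Z$. Then $z/D\in\mathrm P(M)$ and $c^{\mathsf T}z/D\le c^{\mathsf T}x$. Since $a_v\in Z$ for all $v$, we have
$$z(\delta(v))\le D+t\quad\text{for all }v\in V,\tag{8}$$
$$|z(A)-Dx(A)|\le t\quad\text{for each }A\text{ of the form }J_v,\ Y_v\text{ or }H_{uv}.\tag{9}$$
Call $v$ *good* if $z(\delta(v))\le D$. Every vertex with $|Z\cap S_v|=\xi(S_v)$ is good. Thus each group contains a good vertex, and each owner is joined to good vertices by edges of total $z$-value at least $t+1$.

(iii) *Levels.* Call a cluster *closed* if it has fewer than $C$ vertices and no spread vertex. All edges leaving a cluster are weak. By (9) for the sets $Y_v$, the edges leaving a closed cluster have total $z$-value at most $C(C+3t+1)\le D$.

Let $L_0$ consist of the good vertices and the vertices of closed clusters. Obtain $L_{i+1}$ from $L_i$ by adding every vertex joined to $L_i$ by edges of total $z$-value at least $t+1$. We claim that $L_{2C}=V$.

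Every owner is in $L_1$. If $v$ is full, the edges of $J_v$ join it to owners, and $z(J_v)\ge t+1$ by (9). So every full vertex is in $L_2$. The same argument with $Y_u$ puts every spread vertex that is not an owner in $L_3$. Moreover, if $uv$ is strong and $u\in L_i$, then $v\in L_{i+1}$ by (9).

A cluster with fewer than $C$ vertices is either closed or contains a spread vertex, so it lies in $L_{C+3}\subseteq L_{2C}$. In any other cluster, each vertex $v$ lies in a set of $C$ vertices connected by strong pairs. By maximality this set meets a group, and that group contains a good vertex. So a path of fewer than $2C$ strong pairs joins $v$ to $L_0$. This proves the claim.

(iv) *The final rounding.* Form a graph $H'$ from the edges $e\in H$ with $z(e)>0$ by contracting each closed cluster to a node and deleting loops. The *level* of a node is the least $i$ such that $L_i$ contains its vertices.

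At every node, the edges to nodes of the same or higher level have total $z$-value at most $D$. At level 0 this holds because the node is a good vertex or a closed cluster. At a positive level it follows from (8), since $z$-value at least $t+1$ goes to lower levels.

As $z$ is integral, $H'$ has maximum degree at most $D'=D+t$. Color its nodes properly with $D'+1$ colors, and direct each edge toward the end whose pair (level, color) is lexicographically larger. This orientation is acyclic, and every directed path has fewer than $h=(2C+1)(D'+1)$ edges. The edges leaving any node have total $z$-value at most $D$.

Consider the partition matroid on $E$ that forbids the elements with $z(e)=0$, allows at most one edge of $H'$ leaving each node, and places no restriction on the other elements. Its independent set polytope contains $z/D$. By (F2), we can find a base $T$ of $M$ that is independent in it and satisfies $c(T)\le c^{\mathsf T}z/D\le c^{\mathsf T}x$.

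The edges of $T$ in $H'$ form an acyclic digraph with out-degrees at most one. Each of its components is therefore a tree directed toward a root, of depth less than $h$, and has at most $(D')^h$ nodes. Each node represents at most $C$ vertices, and by (8) each vertex meets at most $D'$ edges of $T\cap H$. Hence every component of $(V,T\cap H)$ has at most $k=C(D')^{h+1}$ edges. $\square$

**Corollary 2.** *Let a loopless multigraph of maximum degree at most $\Delta$ be edge-colored, not necessarily properly, with at least $\Delta$ edges in each color class. Then one can choose one edge of each color, in polynomial time, so that every component of the chosen edges has at most $k$ edges.*

*Proof.* Apply Theorem 5 to the partition matroid of the color classes, with $x(e)$ equal to the reciprocal of the size of the class of $e$. $\square$

The class size $\Delta$ is best possible for every $\Delta\ge2$. In a complete $(\Delta-1)$-ary tree, give the edges from each internal vertex to its children a color of their own. Any choice of one edge per color then contains a path from the root to a leaf.

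## 4 Concluding Remarks

When all edge loads are chosen by the designer, the minimum weighted degree of a spanning tree can be approximated within a constant below 2. With prescribed loads this is NP-hard [5].

The hypothesis of Theorem 5 is sharp, but we have made no attempt to optimize $k$, and the proof gives only $k<2^{2^{2000}}$. Any smaller value would carry over to Theorem 2; for example, $k=3$ would give the ratio $15/8$. The best value of $k$ remains open, as does the approximation threshold of MinimumWDTree with splittable edges between $4/3$ and 2. Our rounding uses the structure of matroid base polytopes, and we do not know whether it has an analogue for the survivable network problems of [4].
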